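# Polynomial-Time Exact Nonnegative Matrix Factorization of Any Rank under Fixed Smoothness and Positivity Bounds

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Exact Nonnegative Matrix Factorization (NMF) is NP-hard when the number of components is part of the input. We show that two common modeling conditions, smoothness and a positive lower bound, together make it tractable. Suppose that a rational matrix has an exact NMF with $K$ components in which, for every column of one factor, the mean and the normalized second-difference norm add up to at most $\Lambda$ times the smallest entry. We give a deterministic algorithm that finds an exact NMF with at most $K$ components in time $2^{2^{\Lambda^{O(1)}}}$ times a fixed polynomial in the input length. Nothing is assumed about $K$, the other nonnegative factor, or any condition number. The computed factors need not be smooth. We prove that a doubly exponential dependence on a power of $\Lambda$ is necessary under the Exponential Time Hypothesis, and that neither condition can be dropped unless P = NP. If $O(\Lambda^8)$ additional components are allowed, the time is polynomial for all $\Lambda$. For row-normalized inexact data and fixed $\Lambda$, we obtain a Euclidean error within a polynomial factor of that of any factorization satisfying the same conditions.

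**key words:** *nonnegative matrix factorization, smoothness, exact factorization, fixed-parameter tractability, exponential time hypothesis*

## 1. Introduction

Given an $M\times N$ nonnegative matrix $X$, Nonnegative Matrix Factorization (NMF) [1] seeks nonnegative matrices $W$ and $H$ with $K$ columns such that $WH^{\mathrm T}$ is equal or close to $X$. The exact problem is NP-hard [2], and minimizing the Euclidean error is NP-hard already for $K=2$ [3].

The known worst-case guarantees restrict either $K$ or the zero pattern of a factor. Exact NMF takes polynomial time for fixed $K$ [4], with exponent $O(K^2)$ [5]. Under the Exponential Time Hypothesis (ETH), which says that 3-SAT has no subexponential-time algorithm, the exponent must grow with $K$ [4]. For unbounded $K$, there are polynomial-time algorithms under separability [4] and subset-separability [6], both of which require many zeros in a factor.

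In applications to spectra and time series, the usual prior knowledge is instead that the columns of $H$ are smooth [7]–[9]. Building on the Hierarchical Alternating Least Squares algorithm [7], Kimura and Takahashi [8] studied the problem

$$
\begin{array}{ll}
\text{minimize}&\frac12\|X-WH^{\mathrm T}\|_{\mathrm F}^2+\alpha_{\rm sp}\|H\|_1+\frac{\alpha_{\rm sm}}2\|LH\|_{\mathrm F}^2\\
\text{subject to}&W\ge\epsilon,\quad H\ge\epsilon
\end{array}\tag{1}
$$

with $\epsilon>0$, and gave an algorithm whose limit points are stationary. There the lower bound $\epsilon$ serves to keep the updates well defined, and global solutions are set aside as too hard to find. We ask whether the structure expressed by (1) removes the hardness of finding a nonnegative factorization.

Let $L$ be the $(N-2)\times N$ second-difference matrix used in the experiments of [8], so that $(Lx)_n=-x_n+2x_{n+1}-x_{n+2}$. We combine the three quantities that (1) controls as follows. A positive vector $x\in\mathbb R^N$ is called *$\Lambda$-regular* if

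$$
\rho(x):=\frac1N\|x\|_1+N^{3/2}\|Lx\|_2\le\Lambda\min_n x_n. \tag{2}
$$

A factorization $X=WH^{\mathrm T}$ is called $\Lambda$-regular if $W\ge0$ and every column of $H$ is $\Lambda$-regular. If $x$ samples a $C^2$ function $\varphi$ on a uniform grid in $[0,1]$, then $\rho(x)$ tends to $\|\varphi\|_{L^1}+\|\varphi''\|_{L^2}$. Thus $\Lambda$ describes the individual signals, and does not grow with their number or with the sampling rate.

The objective of this paper is to prove that, for fixed $\Lambda$, the existence of a $\Lambda$-regular factorization with $K$ columns allows us to compute an exact NMF with at most $K$ columns in polynomial time. We first show that the nonnegative rank of a matrix with $\Lambda$-regular rows exceeds its rank by only $O(\Lambda^8)$ (Theorem 1). We then give the main algorithm, which uses no additional column and whose exponent depends on neither $K$ nor $\Lambda$ (Theorem 2). We extend it to row-normalized inexact data, with a polynomial loss in the error for fixed $\Lambda$ (Theorem 3). Finally, we show that its doubly exponential dependence on $\Lambda$ is necessary under ETH, up to the power of $\Lambda$ (Theorem 4). To our knowledge, no earlier result derives the tractability of exact NMF from smoothness.

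Regularity is a promise about the input. Our algorithms return nonnegative factors, but they do not recover the promised ones or minimize the penalties in (1).

Several of our tools are adapted from earlier work. The estimates for smooth vectors are of the standard type used for $n$-widths [10], and shifts that make one factor nonnegative appear in semi-NMF [11]. Our rank criterion follows from a formula of Marsaglia and Styan [12] and is a form of Wedderburn rank reduction [13]. The pivoting combines maximal volume [14] with barycentric spanners [15]. The two perturbation lemmas are quantitative forms of the local openness of matrix multiplication [16]. The lower bound uses the planar gadget of Vavasis [2], set systems as in [17], and the idea of addresses of logarithmic length from [18].

## 2. Nonnegative Matrix Factorization with Smoothness and Positivity Constraints

### 2.1 Regular Factorizations

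Throughout, $N\ge3$ and $\Lambda\ge2$ are integers, and $C,c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix, $\|\cdot\|_2$ for the Euclidean or spectral norm, $A^+$ for the pseudoinverse, and $\mathbf 1$ for the all-ones vector. Inputs are rational, and $|X|$ is the bit length of $X$. The promised factors may be real.

Positive combinations of $\Lambda$-regular vectors are $\Lambda$-regular. Given a $\Lambda$-regular factorization, we may delete the zero rows of $X$ and scale the rows of $X$ and the columns of $H$ to have mean one. Then $W$ is *stochastic*, that is, nonnegative with unit row sums. Every row of $X$ and every column of $H$ satisfies

$$
x\ge1/\Lambda,\qquad \rho(x)\le\Lambda. \tag{3}
$$

For $l\ge0$, let $\mathcal G_l=\{1+\lfloor i(N-1)/2^l\rfloor:0\le i\le2^l\}$. These sets are nested. Let $\Pi_lx$ be the piecewise linear interpolant of $x$ on $\mathcal G_l$, put $\Pi_{-1}=0$, and let $\Delta_lx$ be the restriction of $x-\Pi_{l-1}x$ to $\mathcal G_l$. We define an inner product norm by

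$$
\|x\|_*^2=\sum_{l\ge0}\lceil2^{5l/2}\rceil\,\|\Delta_lx\|_2^2 .
$$

Only the first $O(\log N)$ terms can be nonzero.

**Lemma 1:** The following statements hold.

(a) For all $x$ and $l\ge 0$,

$$
\|x\|_\infty\le C\rho(x),\qquad \|x\|_*\le C\rho(x)^{7/8}\|x\|_\infty^{1/8},\qquad \|x-\Pi_lx\|_*\le C2^{-l/4}\rho(x).
$$

(b) There are explicit index sets $I_0\subseteq I_1\subseteq\cdots$ with $|I_j|\le j$ such that $\|x\|_\infty\le C(j+1)^{-5/4}\|x\|_*$ whenever $x$ vanishes on $I_j$.

(c) For $0<\delta<1$, there is an explicit set $\mathcal N(\delta)$ of at most $2^{(\Lambda/\delta)^C}$ rational vectors such that every $x$ with $\rho(x)\le\Lambda$ is within $\delta$ of one of them in both $\|\cdot\|_*$ and $\|\cdot\|_\infty$.

*Proof:* Consider consecutive points of $\mathcal G_l$ at distance $g\ge2$. Then $g\le2N/2^l$. The vector $x-\Pi_lx$ vanishes at both points, so its first differences between them sum to zero. Each of these is therefore bounded by $\|z\|_1\le\sqrt g\|z\|_2$, where $z$ lists the second differences of $x$ centered strictly inside the gap. Hence $|x-\Pi_lx|\le g^{3/2}\|z\|_2$ on the gap.

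For $l=0$, this gives $\|x-\Pi_0x\|_\infty\le C\rho(x)$. The largest absolute entry of the affine vector $\Pi_0x$ is at most $C$ times its mean absolute entry, so $\|x\|_\infty\le C\rho(x)$. Each gap of $\mathcal G_l$ contains at most one new point of $\mathcal G_{l+1}$, and we obtain

$$
\|\Delta_lx\|_2^2\le C\min\{2^l\|x\|_\infty^2,\ 2^{-3l}\rho(x)^2\}.
$$

Summing the two resulting geometric series gives the second inequality in (a). The third follows because $\|x-\Pi_lx\|_*^2$ consists of the terms of $\|x\|_*^2$ with index greater than $l$.

Since $x=\sum_l\Pi_l(x-\Pi_{l-1}x)$, we have $\|x\|_\infty\le\sum_l\|\Delta_lx\|_2$. If $x$ vanishes on $\mathcal G_l$, the terms up to index $l$ vanish. The Cauchy–Schwarz inequality now gives (b), with $I_j=\mathcal G_l$ for the largest $l$ such that $2^l+1\le j$, and $I_0=I_1=\emptyset$.

For (c), take $2^l$ to be a sufficiently large constant times $(\Lambda/\delta)^4$. Use all vectors that are piecewise linear on $\mathcal G_l$ and whose nodal values lie on a grid of mesh $c\delta2^{-2l}$ in $[-C\Lambda,C\Lambda]$. □

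### 2.2 Absorption of Small Remainders

The next two lemmas show that a small smooth remainder of rank $k$ can be added to a positive factorization at the cost of exactly $k$ columns. The required smallness does not depend on $k$.

**Lemma 2:** Given $\eta>0$, an $N\times J$ matrix $Z$ (possibly $J=0$), and a $k$-dimensional subspace $V\subseteq\mathbb R^N$, we can compute in polynomial time a basis $f_1,\dots,f_k$ of $V$ with $\|f_i\|_\infty=1$ and the following property. If $v=y+Zs\in V$ with $\|y\|_*\le\eta$ and $\|s\|_\infty\le1$, then the $i$-th coordinate of $v$ has absolute value at most

$$
C\eta\, i^{-5/4}+\begin{cases}CJ\|Z\|_\infty,&i\le2J,\\0,&i>2J.\end{cases}
$$

In particular, these bounds sum to at most $C(\eta+J^2\|Z\|_\infty)$.

*Proof:* Give the pairs $(y,s)$ the squared norm $\|y\|_*^2/\eta^2+\|s\|_2^2/J$, omitting $s$ if $J=0$. The pair of least norm with $y+Zs=v$ depends linearly on $v$. These pairs, for $v\in V$, form a $k$-dimensional space $\hat V$.

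Let $\hat V_i\subseteq\hat V$ be defined by requiring that $y$ vanish on $I_{\lfloor(i-1)/2\rfloor}$ and, if $i>2J$, that $s=0$. These subspaces decrease with $i$, and $\dim\hat V_i\ge k-i+1$. Choose independent vectors from $\hat V_k,\dots,\hat V_1$ and orthogonalize them in this order. We obtain an orthogonal basis $(y_i,s_i)\in\hat V_i$ of $\hat V$. Let $f_i$ be $y_i+Zs_i$ divided by its largest absolute entry.

For the analysis, scale each $(y_i,s_i)$ to norm one. The pair of least norm for the given $v$ then has coordinates at most $\sqrt2$ in absolute value. Also, $\|y_i\|_\infty\le C\eta i^{-5/4}$ by Lemma 1(b), and $\|Zs_i\|_\infty\le J\|Z\|_\infty$, with $s_i=0$ for $i>2J$. The bound follows. □

**Lemma 3:** Let $\beta\ge1$, $\theta\ge0$ and

$$
X=\sum_{j=1}^Jw_jh_j^{\mathrm T}+\sum_{i=1}^ka_if_i^{\mathrm T},
$$

where $w_j\ge-\theta$, $\sum_jw_j\ge1/2$, $1/\beta\le h_j\le\beta$ and $\|f_i\|_\infty=1$. Put $\nu=\sum_i\|a_i\|_\infty$. If $J\theta+\beta\nu\le1/(12\beta^2)$, then we can compute in polynomial time an exact NMF of $X$ with $J+k$ columns.

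*Proof:* Put $w_{J+i}=a_i$ and $h_{J+i}=f_i+\beta h_1$, and replace $w_1$ by $w_1-\beta\sum_ia_i$. Then $X=\sum_{j\le J+k}w_jh_j^{\mathrm T}$, $0\le h_{J+i}\le2\beta^2$, and $u:=\sum_{j\le J}w_j\ge1/4$.

Let $p_j$ be four times the largest entry of the negative part of $w_j$, and set

$$
v=\frac{\sum_{j\le J+k}p_jh_j}{1+\sum_{j\le J}p_j}.
$$

Replace every $w_j$ by $w_j+p_ju\ge0$, and replace $h_j$ by $h_j-v$ for $j\le J$. The two changes to the product cancel. Finally,

$$
\|v\|_\infty\le4\beta(J\theta+\beta\nu)+8\beta^2\nu\le1/\beta,
$$

so all columns are nonnegative. □

### 2.3 Factorization with Additional Columns

**Theorem 1:** If every row of $X$ is $\Lambda$-regular, then an exact NMF of $X$ with at most $\operatorname{rank}X+C\Lambda^8$ columns can be computed in time polynomial in $|X|$ and $\log\Lambda$.

*Proof:* Normalize the rows so that (3) holds. Put $R=X-X\Pi_l^{\mathrm T}$ and write

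$$
X=\Bigl(X\Pi_l^{\mathrm T}-\tfrac1\Lambda\mathbf 1\mathbf 1^{\mathrm T}\Bigr)+\tfrac1\Lambda\bigl(\mathbf 1\mathbf 1^{\mathrm T}+\Lambda R\bigr).
$$

The rows of the first term are nonnegative combinations of at most $2^l+1$ piecewise linear hat vectors. We have $\operatorname{rank}R\le\operatorname{rank}X$, and the rows of $\Lambda R$ have $*$-norm at most $C\Lambda^22^{-l/4}$. Expand these rows in the basis that Lemma 2 gives for their span. For a suitable $2^l=O(\Lambda^8)$, we get $\nu\le1/12$. Lemma 3, with $J=\beta=1$ and $\theta=0$, then factors the second term with $1+\operatorname{rank}R$ columns. □

This construction adds columns because subtracting the coarse term need not lower the rank. To keep $K$ columns, we need a coarse term with $J$ columns whose subtraction leaves rank at most $K-J$. An approximate coarse term does not achieve this, since rank is not stable under perturbation. The next section shows how to meet the rank condition exactly.

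## 3. Rank-Reducing Algorithm

### 3.1 Derivation of Algorithm

Let $U$ and $V$ be the column and row spaces of $X$, and let $r=\operatorname{rank}X$. The bilinear form $\langle u,v\rangle=v^{\mathrm T}X^+u$ on $U\times V$ is nondegenerate. We first express the rank condition through this form.

**Lemma 4:** For any real matrices $W,H$ with $J$ columns, $\operatorname{rank}(X-WH^{\mathrm T})$ is the minimum of $r+J-a-b$ over all $P\in\mathbb R^{J\times a}$ and $Q\in\mathbb R^{J\times b}$ of full column rank such that

$$
WP\in U^a,\qquad HQ\in V^b,\qquad (HQ)^{\mathrm T}X^+(WP)=Q^{\mathrm T}P. \tag{4}
$$

Here $U^a$ is the set of matrices with $a$ columns in $U$, and $a$ or $b$ may be zero.

*Proof:* Put $W_1=(I-XX^+)W$, $H_1=(I-X^+X)H$ and $D=I-H^{\mathrm T}X^+W$. Block elimination gives

$$
J+\operatorname{rank}(X-WH^{\mathrm T})=\operatorname{rank}\begin{bmatrix}X&W\\H^{\mathrm T}&I\end{bmatrix}=r+\operatorname{rank}\begin{bmatrix}0&W_1\\H_1^{\mathrm T}&D\end{bmatrix}.
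$$

Condition (4) says that $W_1P=0$, $H_1Q=0$ and $Q^{\mathrm T}DP=0$. After changes of basis, the last matrix is then supported on $J-a$ columns and $J-b$ rows. Its rank is therefore at most $2J-a-b$.

On the other hand, its rank equals $\operatorname{rank}W_1+\operatorname{rank}H_1$ plus the rank of the form $(p,q)\mapsto q^{\mathrm T}Dp$ on $\ker W_1\times\ker H_1$. Equality is thus attained when $Q$ spans $\ker H_1$ and $P$ spans $\ker W_1\cap\ker Q^{\mathrm T}D$. □

Condition (4) contains at most $J^2$ bilinear equations. However, it has many unknowns, and $X^+$ may be arbitrarily large. We therefore separate a few dominant directions of the form.

Let $f_1,\dots,f_r$ be the basis of $V$ given by Lemma 2 with $\eta=1$ and no matrix $Z$. Write $|v|_f$ for the sum of the absolute values of the coordinates of $v$ in this basis. Then $\|v\|_\infty\le|v|_f$. For a matrix, $|\cdot|_f$ denotes the maximum over its columns.

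**Lemma 5:** For $1\le n\le r$, we can compute in polynomial time vectors $u_1,\dots,u_n\in U$ with $\|u_i\|_\infty\le1$, vectors $g_1,\dots,g_n\in\{f_1,\dots,f_r\}$, a number $\sigma>0$, and a decomposition

$$
\langle u,v\rangle=\lambda(v)^{\mathrm T}G\kappa(u)+\Gamma(u,v)
$$

with linear maps $\kappa,\lambda$ into $\mathbb R^n$, such that the following hold.

1. $\kappa(u_i)$ and $\lambda(g_i)$ are the $i$-th unit vector, and $\Gamma(u_i,\cdot)$ and $\Gamma(\cdot,g_i)$ vanish.
2. $\|\kappa(u)\|_\infty\le2\|u\|_\infty$ and $\|\lambda(v)\|_\infty\le2|v|_f$.
3. All singular values of $G$ are at least $\sigma$, and $|\Gamma(u,v)|\le6n\sigma\|u\|_\infty|v|_f$.

*Proof:* Start with any choice for which the matrix $G_{ji}=\langle u_i,g_j\rangle$ is nonsingular. As long as possible, more than double $|\det G|$ by replacing at most one $u_i$ and at most one $g_j$. For each choice of positions and of the new $g_j$, the determinant is linear in the new $u_i$. A best replacement is thus found by linear programming, at a vertex of the unit ball of $U$. These vertices have polynomial bit length, and the determinant stays between $2^{-|X|^{O(1)}}$ and $2^{|X|^{O(1)}}$ in absolute value. The process stops in polynomial time.

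Define $\kappa(u)=G^{-1}(\langle u,g_j\rangle)_j$ and $\lambda(v)=G^{-\mathrm T}(\langle u_i,v\rangle)_i$. This determines $\Gamma$ and gives the first statement. Let $\|u\|_\infty\le1$ and $g\in\{f_1,\dots,f_r\}$. Replacing $u_i$ by $u$, replacing $g_j$ by $g$, or doing both multiplies the determinant by

$$
\kappa_i(u),\qquad\lambda_j(g),\qquad\kappa_i(u)\lambda_j(g)+(G^{-1})_{ij}\Gamma(u,g),
$$

respectively. The last formula holds because $\Gamma$ contributes only to entry $(j,i)$, whose cofactor is unchanged. All three numbers have absolute value at most two. Hence $\|G^{-1}\|_\infty|\Gamma(u,g)|\le6$. The remaining statements follow by linearity, with $\sigma=1/(n\|G^{-1}\|_\infty)$. □

We apply $\kappa$, $\lambda$ and $\Gamma$ to matrices columnwise, so that

$$
B^{\mathrm T}X^+A=\lambda(B)^{\mathrm T}G\kappa(A)+\Gamma(A,B). \tag{5}
$$

We now describe what the algorithm enumerates. Put $\delta_0=c_0\Lambda^{-32}$. For $1\le J\le|\mathcal N(\delta_0)|$, put

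$$
n=\min\{2J,r\},\qquad\theta=(J\Lambda)^{-C_1},\qquad\delta=\theta^5.
$$

The absolute constant $c_0$ is chosen small, with $c_0^{1/8}$ rational, and then the integer $C_1$ is chosen large. A *grid matrix* has entries in $\delta^7\mathbb Z\cap[-1/\delta,1/\delta]$. A *trial* consists of:

- such an integer $J$, and integers $0\le a,b\le J$;
- a matrix $\bar H$ with $J$ columns from $\mathcal N(\delta)$;
- grid matrices $\bar P,\bar Q,\bar\kappa,\bar\Gamma$ of sizes $J\times a$, $J\times b$, $n\times a$, $b\times a$;
- a matrix $\bar B\in V^b$ whose coordinates in the basis $(f_i)$ form a grid matrix and vanish for $i>\delta^{-5}$.

The number of trials is at most $2^{2^{\Lambda^{O(1)}}}$, whatever the size of $X$.

---

**Algorithm 1** Rank-reducing NMF

**Input:** $X\in\mathbb Q_+^{M\times N}$, $\Lambda$
**Output:** $W,H\ge0$ with $X=WH^{\mathrm T}$

1: Normalize the rows of $X$. For every trial, apply Lemma 5 and perform Steps 2–5. Abandon the trial if a step is impossible.

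2: By linear programming, find a stochastic $M\times J$ matrix $\bar W$ and $\bar A\in U^a$ such that

$$
\begin{aligned}
\|X-\bar W\bar H^{\mathrm T}\|_\infty&\le3\delta_0,&\|\bar A-\bar W\bar P\|_\infty&\le\delta,\\
\|\kappa(\bar A)-\bar\kappa\|_\infty&\le\delta,&\|\Gamma(\bar A,\bar B)/\sigma-\bar\Gamma\|_\infty&\le\delta.
\end{aligned}\tag{6}
$$

3: Find $\Phi\in\mathbb Q^{n\times a}$ and $\Psi\in\mathbb Q^{n\times b}$ such that

$$
\begin{gathered}
\|\Phi-\kappa(\bar A)\|_\infty<\theta^2,\qquad\|\Psi-\lambda(\bar B)\|_\infty<\theta^2,\\
\|\Psi^{\mathrm T}G\Phi+\Gamma(\bar A,\bar B)-\bar Q^{\mathrm T}\bar P\|_\infty<\theta^2.
\end{gathered}\tag{7}
$$

4: Set

$$
\begin{aligned}
A&=\bar A+[u_1,\dots,u_n](\Phi-\kappa(\bar A)),\\
B&=\bar B+[g_1,\dots,g_n](\Psi-\lambda(\bar B)),\\
P&=\bar P+(\bar Q^+)^{\mathrm T}(B^{\mathrm T}X^+A-\bar Q^{\mathrm T}\bar P),\\
W'&=\bar W+(A-\bar WP)P^+,\\
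H'&=\bar H+(B-\bar H\bar Q)\bar Q^+.
\end{aligned}
$$

5: Expand the rows of $R=X-W'H'^{\mathrm T}$ in the basis that Lemma 2 gives for their span, with $\eta=C\Lambda\delta_0^{1/8}$ and $Z=-[H'-\bar H,\ \theta H']$. Apply Lemma 3, with $\beta=C\Lambda$, to $X=W'H'^{\mathrm T}+R$.

6: Among the nonnegative factorizations obtained, choose one with the fewest columns. Undo the normalization and return it.

---

### 3.2 Correctness and Running Time

The main result is stated as follows.

**Theorem 2:** If a rational matrix $X$ has a $\Lambda$-regular factorization with $K$ columns, then Algorithm 1 returns nonnegative rational matrices $W,H$ with at most $K$ columns and $X=WH^{\mathrm T}$. Its running time is $2^{2^{\Lambda^{O(1)}}}|X|^{O(1)}$, where the implied constants are absolute.

We prove Theorem 2 by establishing three statements.

1. For one trial, Steps 2 and 3 are feasible.
2. For that trial, any solutions found in these steps lead to an NMF with at most $K$ columns.
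3. Every trial can be processed within the stated time.

We write $x\lesssim y$ for $x\le(J\Lambda)^Cy$, where $C$ does not depend on $C_1$. Once $C_1$ is large, such a factor is smaller than any fixed negative power of $\theta$.

We begin by identifying the trial. Take a normalized regular factorization $X=\sum_{k=1}^Kw_kh_k^{\mathrm T}$. Group the $h_k$ according to an approximating element of $\mathcal N(\delta_0)$, and let $J$ be the number of nonempty groups. Let $H^*$ contain one member of each group, and let $W^*$ contain the sums of the corresponding $w_k$. Then $W^*$ is stochastic. If $h_{k'}$ denotes the representative of the group of $h_k$, then

$$
X-W^*H^{*\mathrm T}=\sum_kw_k(h_k-h_{k'})^{\mathrm T}.
$$

At least $J$ terms vanish. This matrix therefore has rank at most $K-J$, and its entries have absolute value at most $2\delta_0$. By Lemma 4, there are $P^*,Q^*$ with orthonormal columns such that $A^*=W^*P^*\in U^a$, $B^*=H^*Q^*\in V^b$ and

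$$
B^{*\mathrm T}X^+A^*=Q^{*\mathrm T}P^*,\qquad r+J-a-b\le K-J. \tag{8}
$$

We have $\|A^*\|_\infty\le1$. By (3) and Lemma 1(a), each column of $B^*$ has $*$-norm $\lesssim1$. Its $i$-th coordinate is thus $\lesssim i^{-5/4}$ in absolute value, by Lemma 2. Hence $|B^*|_f\lesssim1$, and the coordinates beyond $\delta^{-5}$ contribute $\lesssim\delta^{5/4}$. It follows that there is a trial with these $J,a,b$ for which:

- each column of $\bar H-H^*$ is at most $\delta$ in both $\|\cdot\|_*$ and $\|\cdot\|_\infty$;
- $|\bar B-B^*|_f\le\delta$;
- $\bar P,\bar Q,\bar\kappa,\bar\Gamma$ are entrywise within $\delta$ of $P^*,Q^*,\kappa(A^*),\Gamma(A^*,\bar B)/\sigma$.

The last two matrices lie in the range of the grid by Lemma 5. We call this trial *correct*.

The next lemma lets the dominant directions compensate for an error in $\Gamma$.

**Lemma 6:** Let $n\ge a+b$, and let all singular values of the $n\times n$ matrix $G$ be at least one. For any $\Phi_0\in\mathbb R^{n\times a}$, $\Psi_0\in\mathbb R^{n\times b}$, $t>0$ and $D\in\mathbb R^{b\times a}$ with $\|D\|_2\le t^2$, there are $\Phi,\Psi$ such that

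$$
\|\Phi-\Phi_0\|_2\le t,\qquad\|\Psi-\Psi_0\|_2\le t,\qquad\Psi^{\mathrm T}G\Phi=\Psi_0^{\mathrm T}G\Phi_0+D.
$$

*Proof:* Let $E$ have $a$ orthonormal columns in $\ker\Psi_0^{\mathrm T}G$. Write $E^{\mathrm T}\Phi_0=OS$ with $O$ orthogonal and $S$ positive semidefinite, and set $\Phi=\Phi_0+tEO$. Then $\Psi_0^{\mathrm T}G\Phi=\Psi_0^{\mathrm T}G\Phi_0$. Since $E^{\mathrm T}\Phi=O(S+tI)$, all singular values of $\Phi$, and hence of $G\Phi$, are at least $t$. Set $\Psi^{\mathrm T}=\Psi_0^{\mathrm T}+D(G\Phi)^+$. □

**Lemma 7:** For the correct trial, (6) is feasible, and (7) is feasible for every solution of (6).

*Proof:* The pair $(W^*,A^*)$ satisfies (6). Let $(\bar W,\bar A)$ be any solution. It may be far from $(W^*,A^*)$, but (6) and Lemma 5 give

$$
\|\kappa(\bar A)-\kappa(A^*)\|_\infty\le2\delta,\qquad\|\lambda(\bar B)-\lambda(B^*)\|_\infty\le2\delta.
$$

They also show that $D=\Gamma(A^*,B^*)-\Gamma(\bar A,\bar B)$ satisfies $\|D\|_2\lesssim\sigma\delta$.

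If $n=r$, then $\Gamma=0$, and we take $\Phi=\kappa(A^*)$ and $\Psi=\lambda(B^*)$. Otherwise $n=2J\ge a+b$, and we apply Lemma 6 to these two matrices with $G/\sigma$ and $D/\sigma$. In both cases, $\Phi$ and $\Psi$ are at distance $\lesssim\sqrt\delta=\theta^{5/2}$ from $\kappa(\bar A)$ and $\lambda(\bar B)$. By (5) and (8),

$$
\Psi^{\mathrm T}G\Phi+\Gamma(\bar A,\bar B)=Q^{*\mathrm T}P^*.
$$

The right-hand side differs from $\bar Q^{\mathrm T}\bar P$ by $\lesssim\delta$, so (7) holds. Since its inequalities are strict, it also has rational solutions. □

**Lemma 8:** For the correct trial, Steps 4 and 5 produce an exact NMF with at most $K$ columns.

*Proof:* By the first statement of Lemma 5, we have $\kappa(A)=\Phi$, $\lambda(B)=\Psi$ and $\Gamma(A,B)=\Gamma(\bar A,\bar B)$. Thus (5) and (7) give

$$
\|B^{\mathrm T}X^+A-\bar Q^{\mathrm T}\bar P\|_\infty<\theta^2.
$$

Consequently, $\bar Q$ and $P$ are at distance $\lesssim\theta^2$ from $Q^*$ and $P^*$, and their singular values are at least $1/2$. The formulas in Step 4 now give the exact identities

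$$
W'P=A,\qquad H'\bar Q=B,\qquad B^{\mathrm T}X^+A=\bar Q^{\mathrm T}P.
$$

Lemma 4 and (8) imply that $\operatorname{rank}R\le K-J$.

We next bound $R$. By (6), (7) and the choice of the trial, the entries of $A-\bar WP$ and $B-\bar H\bar Q$ are $\lesssim\theta^2$ in absolute value. Hence

$$
\|W'-\bar W\|_\infty\le\theta,\qquad\|H'-\bar H\|_\infty\le\theta. \tag{9}
$$

Because $\bar W$ is stochastic, every row $x$ of $X-\bar WH^{*\mathrm T}$ satisfies $\rho(x)\le2\Lambda$ and $\|x\|_\infty\le3\delta_0+\delta\le4\delta_0$. By Lemma 1(a), the rows of $X-\bar W\bar H^{\mathrm T}$ have $*$-norm at most $C\Lambda^{7/8}\delta_0^{1/8}+\delta\le\eta$. Moreover,

$$
R=(X-\bar W\bar H^{\mathrm T})+[\bar W,\ (W'-\bar W)/\theta]\,Z^{\mathrm T},
$$

where the bracketed matrix has entries in $[-1,1]$ and $\|Z\|_\infty\le C\Lambda\theta$. Lemma 2 therefore expresses $R$ by at most $K-J$ terms with

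$$
\nu\le C(c_0^{1/8}\Lambda^{-3}+J^2\Lambda\theta).
$$

By (3) and (9), we have $W'\ge-\theta$, $W'\mathbf 1\ge1/2$ and $1/\beta\le H'\le\beta$. For small $c_0$ and large $C_1$, we also have $J\theta+\beta\nu\le1/(12\beta^2)$. Lemma 3 gives an NMF with at most $J+(K-J)$ columns. □

*Proof of Theorem 2:* Correctness follows from Lemmas 7 and 8. For the running time, we use two facts from [19]. A system of $s$ quadratic inequalities in $k$ real variables with integer coefficients of $\tau$ bits can be decided in time $(2s)^{O(k)}\tau^{O(1)}$. If the system is feasible and all inequalities are strict, it has a rational solution of bit length $\tau2^{O(k)}$.

Such a solution satisfies every inequality with slack at least $2^{-\tau2^{O(k)}}$. Bisection on the system with this slack, using the decision procedure, therefore finds a rational solution in time $(2s)^{O(k)}\tau^{O(1)}$.

System (7) has $O(J^2)$ variables and inequalities. All other operations of a trial take time polynomial in the length of their data. Each trial thus takes time $2^{(J\Lambda)^{O(1)}}|X|^{O(1)}$, where $J\le2^{\Lambda^{O(1)}}$. Multiplying by the number of trials completes the proof. □

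### 3.3 Extension to Inexact Data

For general NMF, no polynomial-time algorithm achieves a finite ratio to the optimal error unless P = NP, since it would decide whether that error is zero. Relative to regular factorizations, a polynomial ratio is possible without any assumption on the singular values of the data.

**Theorem 3:** Let $X$ be a nonnegative rational matrix whose rows have mean one. Given $K$ and $\Lambda$, we can compute in time $2^{2^{\Lambda^{O(1)}}}|X|^{O(1)}$ nonnegative matrices $W,H$ with at most $K$ columns such that

$$
\|X-WH^{\mathrm T}\|_{\mathrm F}\le(\Lambda MN)^{O(\Lambda^8)}\|X-Y\|_{\mathrm F}
$$

for every $Y$ that has a $\Lambda$-regular factorization with $K$ columns.

We need the following lemma.

**Lemma 9:** Let $Y=WH^{\mathrm T}$ with $\|W\|_2,\|H\|_2\le\beta$. Let $s$ be the least positive singular value of a nonzero matrix $\tilde X$, and suppose that $\|\tilde X-Y\|_2\le\xi^2s$ with $0<\xi\le1/2$. Then $\tilde X=\tilde W\tilde H^{\mathrm T}$ for some real $\tilde W,\tilde H$ with $\|\tilde W-W\|_2,\|\tilde H-H\|_2\le C\beta\xi$.

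*Proof:* In singular vector bases, write $\tilde X=\operatorname{diag}(D,0)$ with $D$ nonsingular. Split the rows of $W$ and $H$ accordingly into $W_0,W_1$ and $H_0,H_1$, and put $Y_{ij}=W_iH_j^{\mathrm T}$. Then $\|Y_{00}^{-1}\|_2\le2/s$, and the other blocks have norm at most $\xi^2s$.

The projection $E=I-H_0^{\mathrm T}Y_{00}^{-1}W_0$ satisfies $W_0E=0$, $EH_0^{\mathrm T}=0$ and $\|E\|_2\le4\beta^2/s$. The matrices $W_2=W_1E$ and $H_2=H_1E^{\mathrm T}$ are within $2\beta\xi^2$ of $W_1$ and $H_1$, and

$$
\|W_2H_2^{\mathrm T}\|_2=\|Y_{11}-Y_{10}Y_{00}^{-1}Y_{01}\|_2\le2\xi^2s.
$$

Obtain $W_3$ from $W_2$ by deleting its singular values below $\beta\xi$. Then $W_3E=W_3$. Put $H_3^{\mathrm T}=H_2^{\mathrm T}-EW_3^+W_3H_2^{\mathrm T}$. We have $\|H_3-H_2\|_2\le8\beta\xi$, and the products $W_3H_0^{\mathrm T}$, $W_0H_3^{\mathrm T}$ and $W_3H_3^{\mathrm T}$ vanish. Take $\tilde W$ with blocks $DY_{00}^{-1}W_0,W_3$ and $\tilde H$ with blocks $H_0,H_3$. □

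*Proof of Theorem 3:* We may assume that $K<N$, since otherwise $X=XI$ suffices. Let $t_j$ be the Frobenius distance from $X$ to the matrices of rank at most $j$. For $j\le K$, an approximate singular value decomposition gives in polynomial time a rational matrix $X_j$ of rank at most $j$ with $\|X-X_j\|_{\mathrm F}\le2t_j$. Run the algorithms of Theorems 1 and 2 on every $X_j$ with parameter $2\Lambda$. Return the best of the zero factorization and all valid outputs with at most $K$ columns.

Let $e=\|X-Y\|_{\mathrm F}$, so that $t_K\le e$. If $e=0$, then $X_K=X$ and Theorem 2 applies. Otherwise let $T=(\Lambda MN)^C$ with $C$ large, and let $d=O(\Lambda^8)$ bound the number of additional columns in Theorem 1 for parameter $2\Lambda$. If $T^de>1/T$, the zero factorization has error at most $T^{d+2}e$. We may therefore assume that $T^de\le1/T$.

The rows of $Y$ are then $\Lambda$-regular, with means between $1/2$ and $2$. A $\Lambda$-regular vector of mean at least $1/2$ remains $2\Lambda$-regular under entrywise changes of size $c/(\Lambda N^2)$.

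Suppose first that $t_{K-i}\le T^ie$ for all $0\le i\le\min\{d,K\}$. Since $t_0\ge1$, we have $d<K$. The matrix $X_{K-d}$ is within $3T^de$ of $Y$, so its rows are $2\Lambda$-regular. Theorem 1 factors it with at most $K$ columns, and the error is at most $2T^de$.

Otherwise there is $i<\min\{d,K\}$ with $t_{K-i}\le T^ie$ and $t_{K-i-1}>T^{i+1}e$. Then $X_{K-i}$ is within $3T^ie$ of $Y$, has rank $K-i$, and has least positive singular value at least $(T-2)T^ie$. Scale the regular factorization of $Y$ so that the columns of its second factor have mean one, and apply Lemma 9. We obtain $X_{K-i}=\tilde W\tilde H^{\mathrm T}$, with both factors entrywise within $t=T^{-1/3}$ of those of $Y$. The matrices

$$
\tilde W(I+2t\mathbf 1\mathbf 1^{\mathrm T}),\qquad\tilde H(I+2t\mathbf 1\mathbf 1^{\mathrm T})^{-1}
$$

give the same product. The first is nonnegative because $\tilde W\ge-t$ and $\tilde W\mathbf 1\ge1/2$. The second differs from $\tilde H$ by at most $CtK\Lambda$ per entry, so its columns are $2\Lambda$-regular. Theorem 2 factors $X_{K-i}$ with at most $K$ columns, and the error is again at most $2T^de$. □

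## 4. Lower Bounds

### 4.1 Dependence on the Regularity Parameter

We now show that the contrast between the running times in Theorems 1 and 2 is unavoidable under ETH. We reduce from the NP-complete problem of coloring the vertices of a 3-uniform hypergraph with two colors so that no edge is monochromatic [20].

**Theorem 4:** There is an absolute constant $\gamma>0$ with the following property. From a 3-uniform hypergraph on $n$ vertices, we can construct in polynomial time a positive rational matrix $X$, of rank $K$, such that:

1. If the hypergraph is 2-colorable, then $X$ has an $O(\log^2n)$-regular factorization with $K$ columns and $\gamma\le H\le2$.
2. Otherwise, $X$ has no exact NMF with $K$ columns.

Consequently, under ETH, the running time in Theorem 2 cannot be replaced by $2^{2^{o(\sqrt\Lambda)}}|X|^{O(1)}$.

The construction uses the following subsets of the unit square, where $s\in\{0,1\}$:

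$$
\begin{aligned}
\mathcal Y_1&=\{(0,\tfrac12),(1,\tfrac12),(\tfrac12,\tfrac14),(\tfrac12,\tfrac34)\},\\
\mathcal Y_2&=\{(0,\tfrac12),(1,\tfrac12),(\tfrac12,0),(\tfrac12,1)\},\\
\mathcal T_s&=\{(s,0),(s,1),(1-s,\tfrac12)\}.
\end{aligned}
$$

The first statement below is due to Vavasis [2].

**Lemma 10:** The only triples in $[0,1]^2$ whose convex hull contains $\mathcal Y_1$ are $\mathcal T_0$ and $\mathcal T_1$. No triple in $[0,1]^2$ has a convex hull containing $\mathcal Y_2$.

*Proof:* A triple enclosing $\mathcal Y_1$ has a point on each vertical side. If it has only one on each, these are $(0,\frac12)$ and $(1,\frac12)$, and the hull lies on one side of the line through them. This is impossible. Hence two points lie on a side $y_1=s$, and the third is $(1-s,\frac12)$. The section at $y_1=\frac12$ is half as long as the base, so the base is the whole side. Finally, the hull of $\mathcal Y_2$ contains $\mathcal Y_1$, and neither triangle contains $(\frac12,0)$. □

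*Proof of Theorem 4:* A *requirement* is a pair $\omega=(e,s)$ of an edge and a color. It is met if $e$ has a vertex of color $s$. Let $m$ be the number of requirements. We use as *labels* the vertices and two symbols $\omega',\omega''$ for each requirement.

Assign to each label $i$ a set $S_i\subseteq\{1,\dots,d\}$ of size $q=O(\log n)$, where $d=40q$, so that distinct sets share at most $q/20$ elements. Such sets are obtained as the graphs of words of length $q$ over 40 letters. A random word agrees with a given word in more than $q/20$ places with probability at most $\exp(-q/800)$, so greedy search over all words succeeds in polynomial time.

For $\omega=(e,s)$, put $A_\omega=S_{\omega'}\cup\bigcup_{v\in e}S_v$. Writing $\chi(S)$ for the indicator vector of $S$, we define four types of points $(y,z)\in[0,1]^2\times[0,1]^d$:

1. for each vertex $v$, the four points $(y,\chi(S_v))$ with $y\in\mathcal Y_1$;
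2. for each $\omega$, the four points $(y,\chi(S_{\omega''}))$ with $y\in\mathcal Y_2$;
3. for each $\omega=(e,s)$ and $v\in e$, the point $((s,0),\chi(A_\omega\setminus S_v))$;
4. for each $\omega=(e,s)$, the point

$$
p_\omega=0.99\bigl((s,0),\tfrac12\chi(A_\omega)\bigr)+0.01\bigl((\tfrac12,\tfrac12),\chi(S_{\omega''})\bigr).
$$

These $M=4n+8m$ points index the rows of $X$. Let $U\subseteq\mathbb R^M$ consist of the vectors satisfying $u_1+u_2=u_3+u_4$ on each quadruple of type 1 or 2, in the displayed order. Its dimension is $K=3n+7m$. It contains the vector of values of every affine function on the points, and it has a basis with entries in $\{0,\pm1\}$.

For each of the $d+2$ coordinate functions $t$, give $X$ the two *coordinate columns* $\gamma+t$ and $\gamma+1-t$. Follow these by the column $\mathbf 1$. Between consecutive columns $x,x'$, insert

$$
x+(3\alpha^2-2\alpha^3)(x'-x),\qquad\alpha=1/K,\dots,(K-1)/K.
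$$

Finally, append the columns $\mathbf 1+cK^{-2}u$, where $u$ runs through the basis of $U$ and $c$ is small. Then $N=O(dK)$, and the column space of $X$ is $U$. In particular, $\operatorname{rank}X=K$.

Suppose first that a proper coloring exists. Choose the following $K$ points: $\mathcal T_s\times\{\chi(S_v)\}$ for each vertex $v$ of color $s$, the corners $\{0,1\}^2\times\{\chi(S_{\omega''})\}$ for each $\omega$, and all points of type 3. We express every row point as a convex combination of these, and let $W$ contain the weights.

Points of type 1 use barycentric coordinates, points of type 2 are midpoints of two corners, and points of type 3 represent themselves. For $p_\omega$ with $\omega=(e,s)$, choose $v\in e$ of color $s$. Give weight $0.495$ to each of $((s,0),\chi(S_v))$ and $((s,0),\chi(A_\omega\setminus S_v))$, and weight $0.005$ to each of the corners $(0,0)$ and $(1,1)$ belonging to $\omega$.

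Every $u\in U$ equals $Wb$ for some $b$ with $\|b\|_\infty\le C\|u\|_\infty$. Indeed, rows of types 1 and 3 determine their coefficients through systems of fixed size with fixed entries. Rows of type 2 determine the four corner coefficients up to adding a number to one diagonal pair and subtracting it from the other. The row $p_\omega$ then determines that number.

It follows that $X=WH^{\mathrm T}$, where the rows of $H$ are the defining affine functions evaluated at the chosen points, followed by vectors $\mathbf 1+cK^{-2}b$. All entries lie in $[\gamma,2]$. The cubic interpolant is continuously differentiable with bounded second derivative, so all second differences in $H$ are $O(K^{-2})$. Thus $\rho(h_k)=O(N^2/K^2)=O(d^2)$, which proves the first statement.

Suppose next that $X$ has an exact NMF with $K$ columns. Since $K=\operatorname{rank}X$, every column $h$ of its second factor lies in the row space of $X$. The entries of $h$ in each pair of coordinate columns therefore have the same sum. Discard $h$ if this sum is zero, and otherwise scale the sum to $1+2\gamma$. We conclude that all row points are convex combinations of at most $K$ points of $[-\gamma,1+\gamma]^{d+2}$.

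Clip these points to the unit cube, and call the results *generators*. In the norm $\|y\|_1+\|z\|_1/q$, every row point is within $42\gamma$ of their convex hull.

Call the $z$-parts of the points of types 1–3 *addresses*. The address $\chi(S_i)$ has the label $i$. The address $\chi(A_\omega\setminus S_v)$ has the labels $\omega'$ and the two vertices in $e\setminus\{v\}$. An address contains at least $0.95q$ elements of $S_i$ if $i$ is one of its labels, and at most $0.15q$ otherwise. The label collections are distinct, so the $n+4m$ addresses are at distance at least $0.8$ from one another.

Attach a generator to an address if its $z$-part is within $\sqrt\gamma$ of that address. Distance to an address is affine on the cube. By Markov's inequality, the combination approximating a point of type 1–3 gives weight at most $42\sqrt\gamma$ to generators not attached to its address. Its $y$-part is thus within $C\sqrt\gamma$ of the convex hull of the $y$-parts of the attached generators.

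By Lemma 10 and compactness of the set of triples in the square, we can fix a rational $\gamma>0$ so small that addresses of types 1, 2 and 3 need at least three, four and one attached generators, respectively. We can also ensure that, if an address of type 1 has exactly three, their $y$-parts are within $0.01$ of the points of some $\mathcal T_s$.

These lower bounds sum to $3n+4m+3m=K$. Hence all are attained, and every generator is attached. Give each vertex the color $s$ of its triangle.

If a requirement $\omega=(e,s)$ is not met, consider

$$
\varphi(y,z)=4|y_1-s|+4y_2+\frac1q\Bigl(\sum_iz_i+3\sum_{i\notin A_\omega}z_i\Bigr).
$$

This function is affine and 4-Lipschitz on the cube. We bound it at each kind of address.

- An address of type 3 has at least $3q-6q/20$ elements, so $\varphi\ge2.7$ there.
- An address of type 2, or of a vertex outside $e$, has $q$ elements, at least $0.8q$ of them outside $A_\omega$. There $\varphi\ge3.4$.
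- At a vertex of $e$, we have $\varphi\ge3$ on $\mathcal T_{1-s}$.

For small $\gamma$, it follows that $\varphi\ge2.6$ at every generator. But $\varphi(p_\omega)\le0.99\cdot2+0.01\cdot8=2.06$, and $p_\omega$ is within $42\gamma$ of their convex hull. This contradiction shows that the coloring is proper, which proves the second statement.

An algorithm with running time $2^{2^{o(\sqrt\Lambda)}}|X|^{O(1)}$ would decide 2-colorability in time $2^{n^{o(1)}}$. This would contradict ETH. □

### 4.2 Necessity of Both Constraints

**Corollary 1:** Unless P = NP, polynomial-time solvability for every fixed $\Lambda$ fails if the smoothness term is deleted from (2). It also fails if (2) is imposed on nonnegative vectors with the minimum entry replaced by the mean.

*Proof:* The first claim follows from the bound $\gamma\le H\le2$ in Theorem 4.

For the second, take any nonnegative matrix $X$ with $N_0$ columns and append the columns $j^2X\mathbf 1$, $j=1,\dots,N_0$. This does not change the least number of columns in an exact NMF. A column $h$ of a second factor, scaled so that $\|h\|_1=1$, extends to $(h,1,4,\dots,N_0^2)$. With $N=2N_0$, this vector has mean at least $N^2/24$, and its second differences have absolute value at most three. Its $\rho$-norm is thus at most 73 times its mean. Every exact NMF instance therefore reduces to the modified problem with $\Lambda=73$. □

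## 5. Conclusion

We have shown that exact NMF can be computed in polynomial time, for any number of components, when one factor satisfies fixed bounds on smoothness and positivity. Both bounds are needed unless P = NP. Under ETH, keeping the number of components costs time doubly exponential in a power of the regularity parameter, whereas $O(\Lambda^8)$ additional components remove this cost. The main algorithm is a theoretical one, and we have not optimized its constants.

One future problem is to reduce the error ratio in Theorem 3. Another is the first-difference penalty, for which the estimates corresponding to Lemma 2 are not summable and our proof does not apply.
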